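# Short programs in a simplex and maximization of non-negative forms over the Euclidean ball

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nesterov proved that maximizing a cubic or quartic form over the Euclidean ball is NP-hard, using forms with non-negative coefficients. We show that for non-negative coefficients and any fixed degree this problem can be solved with any fixed relative accuracy in deterministic time $\exp(n^{o(1)})$. Hence, under the Exponential Time Hypothesis, no constant-factor approximation of it is NP-hard. The same holds for $\ell_p$-balls with fixed rational $p$ between one and the degree, and for the matrix ellipsoid problem with entrywise non-negative data. The method takes the best point of a finite subset of the simplex, namely the set of outputs of short programs built from the coefficients.

**Keywords:** Global optimization, polynomial optimization, non-negative tensors, relative accuracy, subexponential complexity.

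## 1 Introduction

**Motivation.** The paper [12] contains two contrasting results. Over the simplex, a quadratic form can be optimized with fixed accuracy by inspecting a grid of polynomial size; this was extended to every fixed degree in [10]. Over the Euclidean ball, exact maximization of cubic and quartic forms is NP-hard, even when all coefficients are non-negative. It is natural to ask whether these ball problems remain NP-hard at fixed relative accuracy.

For non-negative forms of degree $d$, the best published guarantee known to us is a factor $O((n/q)^{d/4-1/2})$ in time $n^{O(q)}$ [5]. A constant factor thus requires $q$ of order $n$, as does the general analysis of the sum-of-squares hierarchy [6]. The quasi-polynomial method of [1] has an additive error proportional to the norm of a matrix representation of the form (see also [7]). That norm can exceed the optimum by a power of $n$ [5]. On the other side, the results of [11] exclude a polynomial-time approximation scheme under the Exponential Time Hypothesis (ETH).

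The situation for matrix norms is similar. The $p\to q$ norm of a non-negative matrix is tractable for $p\ge q$ [4], while the general methods for $p<q$ lose polynomial factors [8, 9].

We prove that, for non-negative coefficients and fixed degree, any fixed relative accuracy is attainable in time
$$\exp\left(\exp\left(O\left((\ln n)^{0.99}\right)\right)\right).\tag{1.1}$$
For large $n$ this is less than $\exp(n^{\delta})$ for every $\delta>0$. So under ETH the answer to the above question is negative. The result is asymptotic, and it does not cover coefficients of both signs.

The substitution $y_i=x_i^2$ turns the ball into a simplex and the form into a polynomial with fractional exponents. For this problem we replace the uniform grid by the set of points computed by short programs.

Several ingredients have earlier sources. Guessing a few coordinates and propagating them through the data is the idea of [3]. Lemma 2 is related to the entropy arguments of [1]. Our models of an unknown vector are built by boosting, as in [13]. One step of Lemma 3 is the Baum–Eagon transformation [2].

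**Contents.** Section 2 defines the programs, states the main theorem, and introduces *witnesses* of its failure. Section 3 bounds the value of a witness from above. Section 4 makes a witness satisfy a first-order condition in every coordinate. Section 5 uses this condition to improve witnesses until the bound is contradicted. Section 6 returns to the Euclidean ball.

**Notation.** Fix $d\ge2$ and rational numbers $\theta_1,\dots,\theta_d\in(0,1]$ with $D=\sum_j\theta_j\ge1$. Put $\theta=\min_j\theta_j$. Implied constants depend only on these data, and $n$ is assumed to be large.

Vectors are indexed by $\{1,\dots,n\}$ or by $\mathcal A=\{1,\dots,n\}^d$. The corresponding standard simplices are $\Delta_n$ and $\Delta_{\mathcal A}$. Products, quotients, powers, minima and inequalities of vectors are entrywise. We write $|a|$ for the sum of the entries, $\mathbf 1$ for the all-ones vector, and $\mathbf 1_U$ for the indicator of a set $U$. For $y\in R^n_+$ and $a\in R^{\mathcal A}$ put
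$$[y]_\alpha=\prod_{j=1}^d y_{\alpha_j}^{\theta_j},\qquad (M_ja)_i=\sum_{\alpha:\ \alpha_j=i}a_\alpha,\qquad M=\sum_{j=1}^d\frac{\theta_j}{D}M_j .$$
Then $|Ma|=|a|$, and the adjoint of $M_j$ is $(M_j^*x)_\alpha=x_{\alpha_j}$. Expectation and Shannon entropy are denoted by $\mathcal E$ and $H$.

## 2 Short programs in a simplex

Consider the problem
$$\text{Find } f^*=\max_y\{f(y)=\langle T,[y]\rangle:\ y\in\Delta_n\},\tag{2.1}$$
where $T\in R^{\mathcal A}$ is non-negative. The function $f$ is monotone and homogeneous of degree $D$. For the moment, let $T$ be positive with largest entry one.

A *program* is a sequence of positive vectors. Each of them is one of the following, where $a$ and $b$ are earlier vectors of suitable dimensions:

1. $T$, $\mathbf 1$, or $\mathbf 1+n^2\mathbf 1_{\{i\}}\in R^n$;
2. $a+b$, $ab$, $\min(a,b)$, $a/|a|$, $M_ja$, or $M_j^*a$;
3. $a^r$, or $ra$ with $r>0$, where $r$ is a ratio of integers of magnitude at most $n^{4d}$;
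4. a term $s_l$, $l\le n^2$, of the recursion $s_0=a$, $s_{l+1}=a+M(b[s_l])$.

Denote by $f_K^*$ the largest value of $f$ at a point of $\Delta_n$ occurring in a program of length at most $K$.

**Theorem 1** *Let $T$ be positive with largest entry one, and let $K=\lceil\exp((\ln n)^{0.99})\rceil$. For all sufficiently large $n$,*
$$0\le f^*-f_K^*\le 4(\ln n)^{-1/60}f^*.\tag{2.2}$$

**Corollary 1** *For fixed $\varepsilon>0$ and any rational $T\ge0$, a point $y\in\Delta_n$ with $f(y)\ge(1-\varepsilon)f^*$ can be found deterministically in time (1.1), plus time polynomial in the input length.*

**Proof:**
We may assume $T\ne0$. Scale the largest entry to one, so that $f^*\ge d^{-D}$. Round all entries up to positive multiples of $n^{-d-1}$, which changes $f$ by at most $1/n$. There are $n^{O(K)}$ programs of length $K$.

In terms of the logarithms of the entries, each step is Lipschitz in the maximum norm with constant $2^{O(n^2)}$. All these logarithms have magnitude at most $2^{O(n^2K)}$. So each program can be evaluated with relative error $1/n$ by storing logarithms with $O(n^2K)$ bits. Now apply (2.2). For bounded $n$, use a fine grid. □

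We begin the proof of Theorem 1. Put $g=\lceil(\ln n)^{1/60}\rceil$ and
$$\beta=g^{-2},\quad \mu=g^{-4},\quad \gamma=g^{-8},\quad \eta=g^{-10},\quad \zeta=g^{-47},\quad \kappa=g^{-62},\quad \xi=g^{-180},\quad \Lambda=g^{59}.$$
Since $n^{-d}\le f_K^*\le n^d$, there is an admissible rational $\lambda\in[f_K^*,(1+1/n)f_K^*]$. Replace $T$ by $T/\lambda$. Then
$$f(w)\le|w|^D\quad\text{for every } w\in R^n \text{ in a program of length at most } K/3.\tag{2.3}$$
It suffices to deduce from (2.3) that $f^*<e^{3/g}$.

Given a program $\Pi$, call a vector *reachable with reserve $k$* if it occurs in an extension of $\Pi$ by at most $k$ steps. The length of $\Pi$ plus the reserve will never exceed $K/3$.

**Definition 1** Let $t\in(0,1-\kappa]$ be a multiple of $\xi$. A *witness* with exponent $t$, reserve $k$ and value $\Psi$ consists of a program, vectors $\nu\in\Delta_{\mathcal A}$ and $v\in\Delta_n$ occurring in it, and an arbitrary $y\in R_+^n$, such that
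$$\langle w^{1-t},y\rangle\le1\quad\text{for all reachable } w\in\Delta_n,\tag{2.4}$$
$$\langle T^t\nu^{1-t},[yv^\kappa]\rangle\ge e^\Psi.\tag{2.5}$$

If (2.4) holds with $N$ in place of $1$, then $y/N$ gives a witness of value $\Psi-D\ln N$.

For $t$ near one, a point of the simplex with $f(y)$ well above one gives a witness of positive value. We shall decrease $t$ while nearly preserving the value, although a value of $1/g$ is impossible for small $t$. Whenever $t$ cannot be decreased, the factor $v^\kappa$ will let us increase the value instead.

A property of all reachable vectors survives the appending of $l$ steps if the reserve is reduced by $l$. We use this silently for $l=O(1)$. Similarly, suppose that some improvement by reachable vectors can occur at most $m$ times. Searching repeatedly with reserve $k/(m+1)$, we arrive at a program where it is no longer possible.

Let $R$ be an integer with $e^{g^4}\le R\le n^{1/10}$, and put $\tau=R^{-10}$. A probability vector $u$ in the program is a *model* of a probability vector $Q$ if
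$$\langle Q,\psi^{1-t}\rangle\le(1+\tau)\langle u,\psi\rangle^{1-t}\quad\text{for all reachable }\psi.\tag{2.6}$$

**Lemma 1** *(a) Let $b\ge0$ be non-zero, and let $u_0$ be a probability vector in the program. At the cost of dividing the reserve by $R^{11}$, we can append a probability vector $u$ such that $N=\langle u^{1-t},b\rangle\ge\langle u_0^{1-t},b\rangle$ and $u$ is a model of $u^{1-t}b/N$.*

*(b) If $u$ is a model of $Q$, then for reachable $\psi$,*
$$|\langle Q-u,\psi\rangle|\le R^{-3}\quad\text{if }\psi\le\mathbf 1,\tag{2.7}$$
$$\sum_{i:\ \psi_i>R}Q_i\psi_i^{1-t}\le4R^{-t}\quad\text{if }\langle u,\psi\rangle=1.\tag{2.8}$$

**Proof:**
(a) Start from the better of $u_0$ and the uniform vector. Replace $u$ as long as a reachable probability vector increases $\langle u^{1-t},b\rangle$ by a factor above $1+\tau$. This quantity stays between $n^{-d}|b|$ and $|b|$, so there are $O(\tau^{-1}\ln n)$ replacements. At the end, comparison with $u\psi/\langle u,\psi\rangle$ gives (2.6).

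(b) Apply (2.6) to $(\mathbf 1+a\psi)^{\pm1}$ with $a=R^{-5}$. We get $(1-t)a|\langle Q-u,\psi\rangle|=O(R^{-10})$. This implies (2.7), since $1-t\ge\kappa\ge1/R$.

For (2.8), apply (2.6) to $\mathbf 1+\psi/R$:
$$\langle Q,(\mathbf 1+\psi/R)^{1-t}-\mathbf 1\rangle\le2(1-t)/R.$$
It remains to note that $(1+x)^{1-t}-1\ge\frac{1-t}{2}x^{1-t}$ for $x\ge1$. □

## 3 A rough estimate

**Lemma 2** *There is $K_0=\exp(O(g^{59}\ln g))$ such that every witness with reserve at least $K_0$ satisfies*
$$\Psi\le\tfrac12tg+g^{-2}.\tag{3.1}$$

**Proof:**
Since $v\le\mathbf 1$, we have $F=\langle T^t\nu^{1-t},[y]\rangle\ge e^\Psi$. Let $Z=(X_1,\dots,X_d)$ be a random element of $\mathcal A$ with distribution $T^t\nu^{1-t}[y]/F$.

A *hint* is a finite-valued random variable $W$, jointly distributed with $Z$, whose value specifies an extension $\Pi_W$ of the program and a vector $\nu_W\in\Delta_{\mathcal A}$ in it. A hint $W'$ is an *$l$-refinement* of $W$ if it determines $W$ and $\Pi_{W'}$ extends $\Pi_W$ by at most $l$ steps. For $0\le r\le t$ define
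$$\begin{aligned}
L(W)&=\mathcal E\ln\nu_W(Z),\\
A_r(W)&=H(Z\mid W)+(1-r)L(W),\\
B_{r,j}(W)&=H(X_j\mid W)+(1-r)\,\mathcal E\ln(M_j\nu_W)(X_j),\\
S_r(W)&=r\,\mathcal E\ln T(Z)+A_r(W)-\sum_j\theta_jB_{r,j}(W).
\end{aligned}$$
Call $W$ *$(r,l)$-stable* if no $l$-refinement increases $A_r$ by more than $\xi$. Such a hint has two properties.

First, let $\sigma_W\in R^{\mathcal A}$ be obtained from $\Pi_W$ in $O(1)$ steps, with $|\sigma_W|\le C$. Compare $\nu_W$ with $\frac12(\nu_W+\sigma_W/|\sigma_W|)$. Since $\xi\le1-r$, we obtain
$$\mathcal E\ln\sigma_W(Z)\le L(W)+\ln C+2.\tag{3.2}$$
For $\sigma_W=\mathbf 1$ this gives $L(W)\ge-d\ln n-2$. The vector $\sigma_W=T\prod_j(M_j^*M_j\nu_W)^{\theta_j}$ has $|\sigma_W|\le f(\sum_jM_j\nu_W)\le d^D$ by (2.3). Hence the affine function $r'\mapsto S_{r'}(W)$ has slope
$$\mathcal E\ln\sigma_W(Z)-L(W)\le D\ln d+2.\tag{3.3}$$

Second, let $W'$ be an $(l/2)$-refinement of $W$, and let $u_{W'}\in\Delta_n$ occur in $\Pi_{W'}$. Then
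$$H(X_j\mid W')+(1-r)\,\mathcal E\ln u_{W'}(X_j)\le B_{r,j}(W)+\xi.\tag{3.4}$$
Indeed, keep the joint distribution of $(X_j,W')$, but make $W'$ conditionally independent of $Z$ given $(X_j,W)$. Attach to it the vector $\nu_WM_j^*(u_{W'}/M_j\nu_W)$. The resulting refinement $W''$ has
$$H(Z\mid W'')=H(X_j\mid W')+H(Z\mid X_j,W).$$
So $A_r(W'')-A_r(W)$ equals the left side of (3.4) minus $B_{r,j}(W)$, and (3.4) follows from stability.

Now put $m=8dg^{59}$, $\delta=t/m$, $t_i=t-i\delta$ and $l_i=g^{241(m+1-i)}$. We construct $(t_i,l_i)$-stable hints $W_0,\dots,W_m$ by repeated improvement. For $W_0$, start from the better of the two constant hints given by $\nu$ and by the uniform vector. For $W_{i+1}$, start from $W_i$.

Each construction starts with $A\ge-O(\ln n)$, and always $A\le d\ln n$. So it needs $O(g^{240})$ improvements. Thus $W_{i+1}$ is an $(l_i/2)$-refinement of $W_i$, and the reserve $K_0=g^{241(m+2)}$ suffices.

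By construction, $A_{t_{i+1}}(W_{i+1})\ge A_{t_{i+1}}(W_i)$. Since $A_{t_i}=A_{t_{i+1}}-\delta L$, inequality (3.4) gives
$$S_{t_i}(W_{i+1})\ge S_{t_i}(W_i)-\delta\,(L(W_{i+1})-L(W_i))-D\xi.$$
By (3.3), $S_{t_{i+1}}(W_{i+1})\ge S_{t_i}(W_{i+1})-O(\delta)$. Summing and using $L(W_m)\le0$, we get
$$S_t(W_0)\le S_0(W_m)+\delta(d\ln n+2)+O(t)+Dm\xi.\tag{3.5}$$

It remains to estimate the two ends. By Jensen's inequality and (2.4), $B_{t,j}(W_0)\le-\mathcal E\ln y(X_j)$. Comparison with the constant hint $\nu$ gives
$$t\,\mathcal E\ln T(Z)+A_t(W_0)\ge\ln F-\mathcal E\ln[y](Z).$$
Hence $S_t(W_0)\ge\Psi$.

At the other end, $A_0(W_m)\le0$ because relative entropy is non-negative. Apply (3.4) with $W'=(W_m,X_j)$ and with $u_{W'}$ proportional to $\mathbf 1+n^2\mathbf 1_{\{X_j\}}$. This gives $B_{0,j}(W_m)\ge-2\xi$, so $S_0(W_m)\le2D\xi$. Now (3.5) implies (3.1). □

In particular, such a witness has $\Psi\le g$, and $\Psi\ge1/g$ forces $t\ge g^{-2}$.

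## 4 Regular configurations

A *regular configuration* of value $\Psi$ is defined like a witness, except that (2.5) is replaced by $y\ne0$ and the vector inequality
$$M\left(T^t\nu^{1-t}[yv^\kappa]\right)\ge e^\Psi(M\nu)^{1-t}y.\tag{4.1}$$
We need (4.1) in every coordinate, because it will be applied on sets of very small weight.

**Lemma 3** *Let $R=\lceil e^{g^4}\rceil$. Suppose there is a witness with value $\Psi$, exponent $t\ge g^{-2}$ and reserve $k\ge R^{20}K_0$. Then, with the same exponent and with reserve $k/R^{20}$, there is either a witness of value $\Psi+\zeta$ or a regular configuration of value $\Psi-2\eta$.*

**Proof:**
Write $F(\nu,y)$ for the left side of (2.5). By Lemma 1(a), we may assume that $\nu$ is a model of
$$P=T^t\nu^{1-t}[yv^\kappa]/F_0,\qquad F_0=F(\nu,y)\ge e^\Psi.$$
Then $u=M\nu$ is a model of $Q=MP$, because $M^*(\psi^{1-t})\le(M^*\psi)^{1-t}$. Consequently $\tilde y=Q/u^{1-t}$ satisfies (2.4) with right side $1+\tau$.

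Put $F_1=F(\nu,\tilde y)$ and $\tilde P=T^t\nu^{1-t}[\tilde yv^\kappa]/F_1$. Summing over the supports of $P$ and $Q$, we have
$$0\le\sum_\alpha P_\alpha\ln\frac{P_\alpha}{\tilde P_\alpha}=\ln\frac{F_1}{F_0}-D\sum_iQ_i\ln\frac{Q_i}{u_i^{1-t}y_i}\le\ln\frac{F_1}{F_0},$$
where the last step uses $\langle u^{1-t},y\rangle\le1$. Thus $F_1\ge F_0$. If $F_1\ge e^{2\zeta}F_0$, then $\tilde y/(1+\tau)$ gives the required witness. Otherwise Pinsker's inequality yields
$$\|P-\tilde P\|_1\le2\sqrt\zeta.\tag{4.2}$$

Put $\rho=g^{-11}$, and let $z$ solve the problem
$$\max_z\{\langle\tilde P,[z]\rangle-(1-\eta)D\langle Q,z\rangle:\ 0\le z\le\mathbf 1,\ \langle Q,z\rangle\ge1-\rho\}.$$
If $\langle Q,z\rangle>1-\rho$, then every positive coordinate of $z$ can be decreased. The optimality condition gives $M(\tilde P[z])\ge(1-\eta)Qz$. Hence $\tilde yz/(1+\tau)$ gives a regular configuration of value $\Psi-2\eta$.

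Suppose now that $\langle Q,z\rangle=1-\rho$. Comparison with the point $\mathbf 1$ shows that
$$\langle\tilde P,[z]\rangle\ge1-(1-\eta)D\rho.\tag{4.3}$$
Raise all entries of $z$ to at least $\xi$. This preserves (4.3) and changes $\langle Q,z\rangle$ by at most $\xi$.

We append to the program a vector $\varphi\in[\xi,1]^n$ such that
$$|\langle Q(z-\varphi),\psi\rangle|\le R^{-3}\quad\text{for all reachable }\psi\le\mathbf 1.\tag{4.4}$$
To find it, start from $\varphi=\mathbf 1$. If $\psi$ violates (4.4), multiply $\varphi$ by $(\mathbf 1+R^{-4}\psi)^{\pm1}$, with the sign of the violation, and clip the result to $[\xi,1]$. The multiplication increases $\langle Q,z\ln\varphi-\varphi\rangle$ by at least $R^{-7}/2$, and clipping does not decrease it. This potential lies in $[\ln\xi-1,0]$, so there are $O(R^7\ln g)$ updates.

By (2.7) and (4.4), $\langle u,\varphi\rangle=1-\rho+O(\xi)$. Consider two candidates:
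$$y^{(1)}=\tilde yz\varphi^{t-1},\qquad y^{(2)}=\tilde y\varphi^t.$$
Let $w\in\Delta_n$ be reachable and put $\psi=w/u$. Applying in turn (2.8), (4.4), (2.7) and Hölder's inequality, we get
$$\begin{aligned}
\langle w^{1-t},y^{(1)}\rangle&\le\langle Qz,\min(\psi,R)^{1-t}\varphi^{t-1}\rangle+4R^{-t}/\xi\\
&\le\langle Q,\min(\psi,R)^{1-t}\varphi^{t}\rangle+O(\xi)\\
&\le\langle u,\psi^{1-t}\varphi^t\rangle+O(\xi)\ \le\ (1-\rho)^t+O(\xi).
\end{aligned}$$
The same bound holds for $y^{(2)}$, where (4.4) is not needed.

Put $c=\langle\nu,[\varphi]\rangle$ and $\nu'=\nu[\varphi]/c$. Since $M_j\nu\le(D/\theta)u$, we have
$$1-c\le\sum_j\langle M_j\nu,\mathbf 1-\varphi\rangle=O(\rho).$$
Using (4.3) for the first candidate, and (4.2) with (2.7) for the second, we obtain
$$\begin{aligned}
F(\nu',y^{(1)})&=F_1c^{t-1}\langle\tilde P,[z]\rangle\ge F_1c^{t-1}(1-(1-\eta)D\rho),\\
F(\nu',y^{(2)})&=F_1c^{t-1}\langle\tilde P,[\varphi]\rangle\ge F_1c^{t}(1-O(\sqrt\zeta)).
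\end{aligned}$$
After scaling, the candidates give witnesses of values $\Psi_1$ and $\Psi_2$. The number $c$ cancels in the following average:
$$\begin{aligned}
t\Psi_1+(1-t)\Psi_2&\ge\Psi+t\ln(1-(1-\eta)D\rho)-tD\ln(1-\rho)-O(\sqrt\zeta)\\
&\ge\Psi+t\,(\eta D\rho-O(\rho^2))-O(\sqrt\zeta).
\end{aligned}$$
The middle term is at least $g^{-23}/2$, while $\sqrt\zeta=g^{-23.5}$. So one of the two values exceeds $\Psi+\zeta$. □

## 5 Decreasing the exponent

**Lemma 4** *Let $R=\lceil\exp(2g^{51})\rceil$. Suppose there is a regular configuration with value $\Psi\ge0$, exponent $t\ge g^{-2}$ and reserve $k\ge R^{20}K_0$. Then there is a witness with reserve $k/R^{20}$ which has either*

*(i) exponent at most $(1-\gamma/3)t$ and value $\Psi-O(g^{-10})$, or*

*(ii) exponent at most $t$ and value $\Psi+\theta g^{-7}/5$.*

**Proof:**
By Lemma 1(a) and (2.4), we can find $u$ and multiply $y$ by a factor at least one so that $Q=u^{1-t}y$ is a probability vector with model $u$. Since $D\ge1$, inequality (4.1) is preserved.

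Put $\nu_0=\nu M^*(u/M\nu)\in\Delta_{\mathcal A}$ and $p=T^t\nu_0^{1-t}[yv^\kappa]$. By concavity and (4.1),
$$|p|\ge\left\langle(u/M\nu)^{1-t},M(T^t\nu^{1-t}[yv^\kappa])\right\rangle\ge e^\Psi.\tag{5.1}$$

*Change of exponent.* Consider the increasing sequence
$$s_0=u+\beta v+\beta\mathbf 1/n,\qquad s_{l+1}=s_0+\beta M(T[s_l]).$$
By (2.3) and induction, $|s_l|\le1+4\beta$ for $l\le n^2$. Each coordinate can double only $O(\ln n)$ times, so $s_{l+1}\le2s_l$ for some $l<n^2$. Append $s=s_l$ to the program. It satisfies
$$s\ge s_0,\qquad f(s)\le(1+4\beta)^D,\qquad M(T[s])\le(2/\beta)s.$$

For a multiple $\delta\in[0,\gamma t]$ of $\xi$, put $t'=t-\delta$ and $y'=ys^{-\delta}$. For a positive $\sigma\in R^{\mathcal A}$, define $\sigma'$ by
$$(\sigma')^{1-t'}=\sigma^{1-t}(T[s])^\delta.$$
Then $T^{t'}(\sigma')^{1-t'}[y']=T^t\sigma^{1-t}[y]$. Hölder's inequality gives
$$|\nu_0'|^{1-t'}\le f(s)^\delta,\qquad (M\nu')^{1-t'}\le(M\nu)^{1-t}(2s/\beta)^\delta.$$
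Therefore, with $\hat\nu_0=\nu_0'/|\nu_0'|$,
$$T^{t'}\hat\nu_0^{1-t'}[y'v^\kappa]\ge(1-O(g^{-10}))\,p,\tag{5.2}$$
$$M\left(T^{t'}(\nu')^{1-t'}[y'v^\kappa]\right)\ge e^\Psi(\beta/2)^\delta(M\nu')^{1-t'}y'.\tag{5.3}$$

*The obstacle to (2.4).* For a reachable $w\in\Delta_n$ define
$$G_\delta(w)=\sum_{i:\ w_i>Ru_i}w_i^{1-t'}y_i'=\sum_{i:\ w_i>Ru_i}w_i^{1-t}y_i\,(w_i/s_i)^\delta.$$
By (2.8), $G_0(w)\le4R^{-t}$. The other coordinates are controlled by (2.7). Indeed, since $s\ge u$, for every reachable $\chi\le\mathbf 1$ we have
$$\sum_{i:\ w_i\le Ru_i}\chi_iw_i^{1-t'}y_i'\le\langle Q,\chi\min(w/u,R)^{1-t'}\rangle\le\langle u,\chi(w/u)^{1-t'}\rangle+R^{-2}.\tag{5.4}$$

Let $\delta_1$ be the largest even multiple of $\xi$ not exceeding $\gamma t$. Start from $\delta=\delta_1$. As long as some reachable $w$ has $G_\delta(w)>\mu^{t-\delta}$, append it and decrease $\delta$ by $\xi$. The process stops at $\delta=0$ at the latest, and it divides the reserve by at most $1/\xi$.

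*Case 1: the process stops at once.* Take $\delta=\delta_1/2$. By the Cauchy–Schwarz inequality, every reachable $w$ has
$$G_\delta(w)\le(G_0(w)G_{\delta_1}(w))^{1/2}\le2R^{-t/2}.$$
Together with (5.4), this gives $\langle w^{1-t'},y'\rangle\le1+O(\xi)$. By (5.1) and (5.2), alternative (i) holds.

*Case 2: the process stops at some $\delta<\delta_1$.* Let $a$ be the last vector appended. Since $a/s\le n^2\mathbf 1$, we have $G_\delta(a)\ge n^{-2\xi}\mu^{t'}$. Define
$$U=\{i:\ a_i>Ru_i,\ a_i>e^\Lambda s_i\}.$$
The terms of $G_\delta(a)$ outside $U$ sum to at most $e^{\Lambda\delta}G_0(a)\le4R^{-t/2}$. Hence
$$\sum_{i\in U}a_i^{1-t'}y_i'\ge(1-O(g^{-100}))\,\mu^{t'}.\tag{5.5}$$
The new witness has exponent $t'$ and uses
$$y''=y'\exp(t'\mathbf 1_U),\qquad v''=\tfrac12(v+a).$$

We first check (2.4). The vector $\chi=\min(\mathbf 1,a/(Ru))$ equals one on $U$, and $\langle u,\chi\rangle\le1/R$. By (5.4) and Hölder's inequality,
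$$\sum_{i\in U:\ w_i\le Ru_i}w_i^{1-t'}y_i'\le2R^{-t'}.\tag{5.6}$$
Put $\bar w=w\min(\mathbf 1,w/(Ru))$ and $\omega=|\bar w|\le1$. The stopping rule gives
$$G_\delta(w)\le\omega^{1-t'}G_\delta(\bar w/\omega)\le\omega^{1-t'}\mu^{t'}.$$
The coordinates with $w_i\le\sqrt R\,u_i$ have total $w$-weight at most $1-\omega+R^{-1/2}$. The remaining ones contribute at most $R^{-t'/2}$ to $\langle u,(w/u)^{1-t'}\rangle$. Using (5.4), (5.6) and Hölder's inequality again, we get
$$\begin{aligned}
\langle w^{1-t'},y''\rangle&\le(e\mu)^{t'}\omega^{1-t'}+(1-\omega+R^{-1/2})^{1-t'}+O(\xi)\\
&\le(1+e\mu)^{t'}+O(\xi).
\end{aligned}\tag{5.7}$$

We turn to (2.5). For $\alpha\in\mathcal A$ put $\theta(\alpha)=\sum_{j:\,\alpha_j\in U}\theta_j$. Let $\mathcal B=\{\alpha:\theta(\alpha)>0\}$ and $b=T^{t'}[y''(v'')^\kappa]$. We have $v''\ge v/2$ everywhere, and $v''\ge e^{\Lambda/2}v/2$ on $U$. Therefore
$$b_\alpha\ge2^{-\kappa D}\,e^{(t'+\kappa\Lambda/2)\theta(\alpha)}\left(T^{t'}[y'v^\kappa]\right)_\alpha.\tag{5.8}$$

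The set $\mathcal B$ carries almost none of $p$. Indeed, the proof of (5.6) also works with $t$ and $y$ in place of $t'$ and $y'$. Together with the bound on $G_0$, it shows that $y(\mathbf 1+R^t\mathbf 1_U)/8$ satisfies (2.4). Lemma 2, applied to this vector and to $\nu_0$, gives
$$8^{-D}R^{t\theta}\sum_{\alpha\in\mathcal B}p_\alpha\le e^g.$$
So this sum is at most $e^{-g}$. By (5.1), (5.2) and (5.8),
$$\sum_{\alpha\notin\mathcal B}(\hat\nu_0^{1-t'}b)_\alpha\ge e^\Psi(1-O(g^{-10})).\tag{5.9}$$

On $\mathcal B$ we use $\nu_1=\nu'M^*x\in\Delta_{\mathcal A}$, where $x=a/M\nu'$. By concavity, for $\alpha\in\mathcal B$,
$$(M^*x)_\alpha^{1-t'}\ge\left(\frac{D}{\theta(\alpha)}\right)^{t'}\sum_{j:\ \alpha_j\in U}\frac{\theta_j}{D}\,x_{\alpha_j}^{1-t'}.$$
The dependence on $\theta(\alpha)$ is removed by the inequality $e^{\theta(\alpha)}\ge e\,\theta(\alpha)$; this is the reason for our choice of $y''$. Thus (5.8), (5.3) and (5.5) give
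$$\begin{aligned}
\sum_{\alpha\in\mathcal B}(\nu_1^{1-t'}b)_\alpha&\ge2^{-\kappa D}e^{\theta\kappa\Lambda/2}(eD)^{t'}e^\Psi(\beta/2)^\delta\sum_{i\in U}a_i^{1-t'}y_i'\\
&\ge e^\Psi(eD\mu)^{t'}\exp\left(\tfrac25\theta g^{-3}\right).
\end{aligned}\tag{5.10}$$

Choose an admissible rational $\mu_1$ such that
$$1+\frac{\theta}{5g^3t'}\le\frac{\mu_1}{eD\mu}\le1+\frac{2\theta}{5g^3t'}.$$
Then $\mu_1=O(\mu)$, and the right side of (5.10) is at least $e^\Psi\mu_1^{t'}$. For $\nu''=(\hat\nu_0+\mu_1\nu_1)/(1+\mu_1)$, inequalities (5.9) and (5.10) give
$$\langle(\nu'')^{1-t'},b\rangle\ge e^\Psi(1+\mu_1)^{t'}(1-O(g^{-10})).$$
In view of (5.7), we obtain a witness of value at least
$$\Psi+t'\ln(1+\mu_1)-Dt'\ln(1+e\mu)-O(g^{-10})\ \ge\ \Psi+t'(\mu_1-eD\mu)-O(g^{-8}).$$
Since $t'(\mu_1-eD\mu)\ge eD\theta g^{-7}/5$, alternative (ii) holds. □

**Proof of Theorem 1:**
Suppose that (2.3) holds and $f^*\ge e^{3/g}$. Let $y$ be a maximizer, let $\nu$ and $v$ be uniform, and put $t=1-\kappa$. Then (2.4) is evident. All entries of $T$ are at most $d^Df^*$, so the left side of (2.5) is at least $(f^*)^{1-\kappa}e^{-O(g^{-2})}$. We get a witness of value $2/g$ with reserve $K/4$.

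Apply Lemma 3, followed by Lemma 4 whenever a regular configuration appears, and repeat. Each round is of one of three types.

| Type | New exponent | Change of value | Reserve is divided by |
|---|---|---|---|
| 1 | $t$ | $+g^{-47}$ | $\exp(O(g^4))$ |
| 2 | $\le(1-\gamma/3)t$ | $-O(g^{-10})$ | $\exp(O(g^{51}))$ |
| 3 | $\le t$ | $\ge\theta g^{-7}/6$ | $\exp(O(g^{51}))$ |

While the value is at least $1/g$ and the reserve is at least $K_0$, Lemma 2 gives $t\ge g^{-2}$. So there are $O(g^8\ln g)$ rounds of type 2. Their total loss is $O(g^{-2}\ln g)$, and the value does remain above $1/g$.

By Lemma 2 the value never exceeds $g$. Hence there are $O(g^{48})$ rounds of type 1 and $O(g^8)$ rounds of type 3.

Altogether these rounds divide the reserve by $\exp(O(g^{59}\ln g))$. Since $g^{59}\ln g=o((\ln n)^{0.99})$, the reserve always stays large enough for Lemmas 2–4. Thus another round is always possible, although the number of rounds is bounded. This contradiction shows that $f^*<e^{3/g}$, and (2.2) follows. □

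## 6 Maximization over the Euclidean ball

**Theorem 2** *Fix $\varepsilon>0$, the degree $d\ge2$, and the rational exponents below. For rational data, each of the following problems can be solved deterministically with relative accuracy $\varepsilon$ in time (1.1), plus time polynomial in the input length.*

1. *Maximization of a form of degree $d$ in $n$ variables with non-negative coefficients over the unit $\ell_p$-ball, where $1\le p\le d$. This includes the Euclidean ball.*
2. *Maximization of a $d$-linear form with non-negative coefficients over the unit balls of $\ell^n_{p_1},\dots,\ell^n_{p_d}$, where $1\le p_j<\infty$ and $\sum_j1/p_j\ge1$. This includes the $p\to q$ norm of a non-negative matrix for $1<p\le q<\infty$.*
3. *The matrix ellipsoid problem*
$$r^*=\max\Big\{r:\ I+\sum_{k=1}^mw_kA_k\succeq0\ \text{ whenever }\|w\|_2\le r\Big\},$$
*for symmetric, entrywise non-negative matrices $A_k$, not all zero. Here $n$ bounds both their number and their order.*

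**Proof:**
In the first problem we may assume $x\ge0$. The substitution $y=x^p$ gives (2.1) with all $\theta_j=1/p$.

In the second problem, take $\theta_j=1/p_j$ and place the $d$ groups of variables in a single simplex $\Delta_{dn}$. If group $j$ has total weight $\lambda_j$, then $f$ equals $\prod_j\lambda_j^{\theta_j}$ times the value of the form at the corresponding unit vectors. The first factor has maximum $\prod_j(\theta_j/D)^{\theta_j}$, independently of these vectors. So normalizing the groups of an approximate solution preserves its relative accuracy.

In the third problem, the symmetry $w\mapsto-w$ shows that $1/r^*$ is the largest spectral norm of $\sum_kw_kA_k$ over $\|w\|_2\le1$. This is the maximum of the non-negative trilinear form $\sum_kw_k\langle A_kx,x'\rangle$ over three Euclidean balls.

In each case we apply Corollary 1. □

**Corollary 2** *Assume ETH. For any constant $C>1$, none of the problems in Theorem 2 is NP-hard to approximate within the factor $C$ under deterministic polynomial-time reductions.*

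**Proof:**
From a 3-SAT formula of size $N$, such a reduction produces instances with $n=N^{O(1)}$. By Theorem 2, the formula could then be decided in time $\exp(N^{o(1)})$, contrary to ETH. □

The instances constructed in [12, Theorem 4] for all three of its problems have non-negative data. Thus, under ETH, that theorem cannot be strengthened to constant-factor NP-hardness within the class of non-negative instances. We have not optimized the exponent $0.99$, and we do not know whether (1.1) can be replaced by a quasi-polynomial bound.
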